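# A Direct Proof of the Iusem–Kassay–Sosa Existence Theorem for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Kassay and Sosa proved that an equilibrium problem on a nonempty closed convex subset of $\mathbb{R}^n$ has a solution if its bifunction vanishes on the diagonal, is upper semicontinuous in the first variable, is pseudo-convex and lower semicontinuous in the second, and satisfies a weak coercivity condition. We give a short proof that uses only compactness, the contraction principle and the change of variables formula. It needs neither Ky Fan's inequality, nor the KKM lemma, nor Brouwer's theorem, and it solves no truncated problem. Lower semicontinuity is not used, and nonnegativity on the diagonal suffices. We also recover their theorem that $T+\lambda I$ is onto for $\lambda>0$ when $T$ is pre-monotone, closed and convex-valued with domain $\mathbb{R}^n$.

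*Keywords:* Equilibrium problems, coercivity conditions, vector fields, pre-monotone operators

*Mathematics Subject Classification:* 90C47, 49J35, 47H10

## 1. Introduction

Throughout the paper, $K\subset\mathbb{R}^n$ is nonempty, closed and convex, and $f:K\times K\to\mathbb{R}$. A solution of the equilibrium problem EP$(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge 0$ for every $y\in K$. We work with the following conditions.

- **A1:** $f(x,x)\ge 0$ for every $x\in K$.
- **A2:** $f(\cdot,y)$ is upper semicontinuous for every $y\in K$.
- **A3:** $f(x,\cdot)$ is pseudo-convex for every $x\in K$.
- **A4:** Whenever $\{x^k\}\subset K$ and $\|x^k\|\to\infty$, there are points $u^k\in K$ with $\|u^k\|<\|x^k\|$ and $f(x^k,u^k)\le 0$ for all large $k$.

As in [9], $h:K\to\mathbb{R}$ is called *pseudo-convex* if, for $x,y\in K$ and $z=(1-\alpha)x+\alpha y$ with $0<\alpha<1$,

$$h(z)\ge h(x)\ \Longrightarrow\ h(z)\le h(y). \tag{1}$$

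Convex functions have this property. It excludes $h(z)>\max\{h(x),h(y)\}$, so pseudo-convex functions are quasi-convex. In particular, under A3 each set $\{y\in K: f(x,y)<0\}$ is convex.

The main result of Iusem, Kassay and Sosa [9, Theorem 2.4] states that EP$(f,K)$ has a solution under A1–A4, if also $f(x,x)=0$ and $f(x,\cdot)$ is lower semicontinuous. They remark that A1 can replace the equality. Condition A4 is their P5″, and their alternative hypothesis P5 is the case in which $u^k$ can be taken constant. Their proof solves the problem on a sequence of balls by Ky Fan's inequality [8], a consequence of his form [7] of the KKM lemma [10]. It then treats separately the cases in which these solutions do and do not have a cluster point.

The shortest route we know in the literature uses one ball. It solves the truncated problem by Ky Fan's inequality or a result of the same kind, and then shows that the truncated solution is a global one. For the second step see Bianchi and Pini [2, Lemma 2.2] and Cotrina, Hantoute and Svensson [6, Proposition 3.2]; related coercivity conditions appear in [3] and [11]. Theorem 3.5 of [6] already dispenses with lower semicontinuity, so our contribution is the proof rather than the statement. In both routes, the real difficulty lies in the existence theorem quoted for compact sets.

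We prove the theorem without that intermediate result. If there is no solution, one explicit formula gives a $C^1$ vector field on $\mathbb{R}^n$ that has no zero and points radially outward near infinity. A volume computation shows that no such field exists. The ingredients have known sources: averaging finitely many test points with local weights is Browder's device [5], the use of pseudo-convexity along a segment is that of [2] and [9], and the volume polynomial is due to Milnor [12] and Rogers [14]. The saving comes from building the field so that the volume computation applies to it as it stands.

Section 2 contains the whole proof. Section 3 deduces the surjectivity theorems of [9], and Section 4 compares the argument with the earlier ones. We write $B_s$ for the closed ball of radius $s$ centered at $0$, and $t_+=\max\{t,0\}$.

## 2. The existence theorem

We begin with a classical fact, proved by the method of [12] and [14].

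**Lemma 2.1.** *Let $V:\mathbb{R}^n\to\mathbb{R}^n$ be of class $C^1$, and suppose that $V(x)$ is a positive multiple of $x$ for all $x$ outside some ball $B_R$. Then $V$ has a zero.*

*Proof.* Otherwise $W=V/\|V\|$ is $C^1$ and equals $x/\|x\|$ outside $B_R$. Hence $\|DW\|\le L$ on $\mathbb{R}^n$ for some $L>0$.

Let $0<t<1/L$. The map $x\mapsto x+tW(x)$ is a bijection of $\mathbb{R}^n$, because $x\mapsto z-tW(x)$ is a contraction for every $z$. Its Jacobian is positive, because $I+sDW(x)$ is invertible for $0\le s\le t$. It maps the complement of $B_R$ onto the complement of $B_{R+t}$, and therefore maps $B_R$ onto $B_{R+t}$. By the change of variables formula,

$$\int_{B_R}\det\big(I+t\,DW(x)\big)\,dx=(R+t)^n\operatorname{vol}(B_1).$$

Both sides are polynomials in $t$, and their coefficients of $t^n$ give $\int_{B_R}\det DW=\operatorname{vol}(B_1)>0$. But differentiating $\|W\|^2=1$ gives $(DW)^TW=0$, so $\det DW=0$ everywhere, a contradiction. □

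**Theorem 2.2.** *If $K\subset\mathbb{R}^n$ is nonempty, closed and convex, and $f$ satisfies* A1–A4, *then* EP$(f,K)$ *has a solution.*

*Proof.* Choose $r>0$ such that $K$ meets $\operatorname{int}B_r$ and

$$\text{for each }a\in K\text{ with }\|a\|=r\text{ there is }u\in K\text{ with }\|u\|<r,\ f(a,u)\le 0. \tag{2}$$

This is possible, since points violating (2) for all large integers $r$ would form a sequence violating A4. Suppose that no point of $B_r$ is a solution. The sets $C(y)=\{x\in K:f(x,y)\ge0\}$ are closed in $\mathbb{R}^n$ by A2.

*Step 1. For each $a\in B_r$ there is $y_a\in K$ with $a\notin C(y_a)$, and with $\|y_a\|<r$ if $\|a\|=r$.*

If $a\notin K$, any point of $K\cap\operatorname{int}B_r$ will do. If $a\in K$, then $f(a,y)<0$ for some $y\in K$, and we take $y_a=y$ when $\|a\|<r$. When $\|a\|=r$, take $u$ from (2) and let $y_a=(1-\alpha)u+\alpha y$, with $\alpha\in(0,1)$ so small that $\|y_a\|<r$. If $f(a,y_a)\ge0$, then $f(a,y_a)\ge f(a,u)$, and (1) gives $f(a,y_a)\le f(a,y)<0$, which is absurd.

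*Step 2. The vector field.*

For each $a\in B_r$ take an open ball centered at $a$ that misses $C(y_a)$ and, if $\|a\|<r$, lies in $\operatorname{int}B_r$. Finitely many of these balls cover $B_r$. Let their centers be $a_1,\dots,a_m$ and their radii $\delta_1,\dots,\delta_m$. Put $y_0=0$ and $y_i=y_{a_i}$ for $i\ge1$, and define

$$\varphi_0(x)=\big(\|x\|^2-r^2\big)_+^2,\qquad \varphi_i(x)=\big(\delta_i^2-\|x-a_i\|^2\big)_+^2\quad(1\le i\le m),$$

$$V(x)=\sum_{i=0}^m\varphi_i(x)\,(x-y_i). \tag{3}$$

Call $i$ *active* at $x$ if $\varphi_i(x)>0$. Every $x\in\mathbb{R}^n$ has an active index. The field $V$ is $C^1$, and outside a large ball it equals $\varphi_0(x)x$. By Lemma 2.1, $V(x)=0$ for some $x$. This means that $x$ is a convex combination of the points $y_i$ with $i$ active at $x$.

If $\|x\|\ge r$, then each active $i\ge1$ has $\|a_i\|=r$. Thus all these $y_i$ have norm less than $r$, and so does $x$, which is impossible.

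If $\|x\|<r$, then $0$ is not active. All these $y_i$ then lie in $K$, and so does $x$. Since $x\notin C(y_i)$, we have $f(x,y_i)<0$ for every active $i$. Quasi-convexity gives $f(x,x)<0$, contradicting A1. □

The same argument yields the variant given in [9, Corollary 2.5].

**Corollary 2.3.** *Theorem 2.2 remains true if* A3 *is weakened to quasi-convexity of each $f(x,\cdot)$, provided that* A4 *holds with $f(x^k,u^k)<0$.*

*Proof.* We can now choose $r$ so that (2) holds with $f(a,u)<0$. In Step 1 take $y_a=u$ for $a\in K$ with $\|a\|=r$. The rest of the proof uses only quasi-convexity. □

**Remark 2.4.** The proof uses A4 only to find $r$. Under A1–A3, therefore, $B_r$ contains a solution whenever $K$ meets $\operatorname{int}B_r$ and (2) holds for this one radius.

**Remark 2.5.** A reader who prefers to quote Brouwer's theorem for a ball can omit Lemma 2.1. The last two paragraphs of the proof of Theorem 2.2 show that $V$ has no zero. Also $\langle V(x),x\rangle>0$ for $\|x\|=r$, since there every active $i$ has $\|y_i\|<r$. Hence $x\mapsto-rV(x)/\|V(x)\|$ is a continuous self-map of $B_r$ with no fixed point, a contradiction.

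## 3. Surjectivity for pre-monotone operators

Let $T:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ have nonempty values. It is *closed* if its graph is closed, and *coercive* if $\inf_{u\in T(x)}\langle u,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Following [9], it is *pre-monotone* if there is a function $\sigma:\mathbb{R}^n\to\mathbb{R}_+$ such that

$$\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\text{for all }x,y\in\mathbb{R}^n,\ u\in T(x),\ v\in T(y). \tag{4}$$

The next two results are Theorems 4.1 and 4.2 of [9]. The second is an analogue of Minty's theorem [13]. We keep the bifunction used in [9] and include full proofs.

**Proposition 3.1.** *If $A:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ is closed, locally bounded and coercive, with nonempty convex values, then $A$ is onto.*

*Proof.* For every $b\in\mathbb{R}^n$ the operator $A-b$ satisfies the same hypotheses, so it suffices to find a zero of $A$. The values of $A$ are compact. Take $K=\mathbb{R}^n$ and

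$$f(x,y)=\max_{u\in A(x)}\langle u,y-x\rangle.$$

Conditions A1 and A3 hold because $f(x,x)=0$ and $f(x,\cdot)$ is convex. Coercivity gives A4 with $u^k=0$. For A2, suppose that $x^k\to x$ and $\langle p^k,y-x^k\rangle\ge c$ with $p^k\in A(x^k)$. The sequence $\{p^k\}$ is bounded and its cluster points lie in $A(x)$, so $f(x,y)\ge c$.

Theorem 2.2 provides a solution $x^*$. Let $p$ be the element of least norm in $A(x^*)$, so that $\langle u,p\rangle\ge\|p\|^2$ for all $u\in A(x^*)$. Then $0\le f(x^*,x^*-p)=-\|p\|^2$, and $p=0$. □

**Theorem 3.2.** *If $T:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ is pre-monotone and closed, with nonempty convex values, then $T+\lambda I$ is onto for every $\lambda>0$.*

*Proof.* The operator $T+\lambda I$ is closed and has nonempty convex values. By Proposition 3.1, it remains to check coercivity and local boundedness. For each $y$ pick $v_y\in T(y)$ and put $\rho(y)=\sigma(y)+\|v_y\|$. By (4),

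$$\langle u,y-x\rangle\le\rho(y)\|y-x\|\qquad\text{for all }x,y\in\mathbb{R}^n,\ u\in T(x). \tag{5}$$

Taking $y=0$ gives $\langle u+\lambda x,x\rangle\ge\lambda\|x\|^2-\rho(0)\|x\|$, which proves coercivity.

Next fix $s>0$, let $Y$ be the vertex set of a cube containing $B_{s+1}$, and put $M=\max_{y\in Y}\rho(y)(\|y\|+s)$. For $x\in B_s$ and $u\in T(x)$, (5) gives $\langle u,y-x\rangle\le M$ for all $y\in Y$, hence for all $y\in B_{s+1}$ by convexity. If $u\neq0$, the choice $y=x+u/\|u\|$ gives $\|u\|\le M$. Thus $T$, and with it $T+\lambda I$, is bounded on $B_s$. □

The last paragraph adapts a standard argument for monotone operators. Local boundedness of pre-monotone operators in Banach spaces is established in [1], and surjectivity for the different class of star-monotone operators is studied in [4].

## 4. Final remarks

Some argument of the strength of Lemma 2.1 is unavoidable. If $K$ is compact and $g:K\to K$ is continuous, then $f(x,y)=\langle x-g(x),y-x\rangle$ satisfies all the hypotheses of [9, Theorem 2.4], and testing a solution $x^*$ with $y=g(x^*)$ gives $g(x^*)=x^*$. So the theorem contains Brouwer's theorem. Likewise, Corollary 2.3 with $K$ compact is Ky Fan's inequality in $\mathbb{R}^n$.

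If Ky Fan's inequality is granted, the one-ball argument takes only a few lines. Our comparison is therefore with that argument together with a proof of what it quotes. Written out, it passes from Sperner's lemma or Brouwer's theorem to Ky Fan's inequality, then to a truncated problem, and finally to EP$(f,K)$. Formula (3) shortens this chain in two ways.

First, there is no truncated problem and no passage from local to global solutions. Test points are constrained only on the sphere $\|a\|=r$, and elsewhere they may lie anywhere in $K$. This is also why A1 costs nothing, whereas the extension step in [6, Proposition 3.2] uses $f(x,x)=0$ at interior points. Under A1 alone that step can fail. For $K=[0,\infty)$, $r=1$ and $f(x,y)=(1-x)_+(1-y)$, conditions A1–A3 and (2) hold, and $0$ solves the problem on $[0,1]$ but not on $K$.

Second, the field is already $C^1$, defined on all of $\mathbb{R}^n$, and radial near infinity. The usual analytic proof of Brouwer's theorem for a compact convex set needs a reduction to a ball, a smooth approximation of a continuous map, and the construction of a retraction. None of these occurs here, and the contraction principle alone shows that $I+tW$ is bijective.

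The volume computation depends on finite dimension, and we make no claim about the infinite dimensional questions raised in [9, Section 7].
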